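# Drift Acts as Noise: Lower Bounds for Robust Streaming PCA with a Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock, Jeong, Shukla and Yun found the minimax error of streaming PCA under drift, up to logarithms, when noise dominates and the signal is well conditioned. We study what remains true without these two conditions, for Gaussian data of rank $k\ge4$. Let $\gamma$ be the drift per step relative to the spectral gap, and let $\mu\ge2$ bound the condition number.

Even without noise, every estimator has worst-case error $\Omega(\min\{1,k\gamma\})$ on their uncertainty set. If strong directions may turn as fast as weak ones, the bound rises to $\Omega(\min\{1,k\gamma\mu^{1/3}\})$. A one-pass algorithm matches our lower bounds up to constants with probability $3/4$. It needs $\Omega(k)$ samples, a noise variance at most twice the gap and, in the second model, sufficiently slow drift. At low noise, the two standard trackers lose higher powers of $\mu$ under every tuning: at least $\mu^{1/2}$ for the noisy power method in the second model, and at least $\mu$ for Oja's algorithm in both.

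## 1 Introduction

A method that follows a moving principal subspace must forget old data, which limits how much noise it can average away. Bienstock et al. [1] quantified this trade-off for the model

$$x_t=A_tg_t+\sigma z_t,\qquad t=1,\dots,T. \tag{1}$$

Here $A_t\in\mathbb R^{p\times k}$ is deterministic, and all $g_t\sim\mathcal N(0,I_k)$ and $z_t\sim\mathcal N(0,I_p)$ are independent. The $k$ nonzero eigenvalues of $A_tA_t^\top$ lie in $[\delta,\mu\delta]$, and this matrix moves by at most $\Gamma$ per step. Put

$$\gamma=\Gamma/\delta,\qquad \nu=p\sigma^2(\sigma^2+\delta)/\delta^2 .$$

Their lower bound for estimating $\operatorname{ran}(A_T)$ has order $\sqrt{\nu/T}+(\gamma\nu)^{1/3}$. The noisy power method matches it up to logarithms at long horizons when $p\sigma^2\gtrsim k\delta$, $\mu=O(1)$ and $\delta\gtrsim\sigma^2$.

This leaves strong signals unresolved. As $\sigma\to0$ their lower bound vanishes, while their upper bound stays at $\tilde O((k\gamma)^{1/3})$ even for bounded $\mu$. We show that the missing quantity is a noise created by the drift itself.

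We consider the temporal uncertainty set $\mathrm{Tu}$ of [1] and a relative version $\mathrm{Ru}$, in which every direction may turn at speed $\gamma$. For bounded $\mu$ the two agree up to a constant factor in $\Gamma$. Throughout, $k\ge4$, $p\ge2k$, $\mu\ge2$ and $0<\gamma<1$.

1. **(Lower bound; Section 4)** The lower bound of [1] holds with $\nu$ increased to $\nu+k^3\gamma^2$ on $\mathrm{Tu}$, and to $\nu+k^3\gamma^2\mu$ on $\mathrm{Ru}$ (Theorem 1).
2. **(Tightness; Section 5.1)** Suppose $\sigma^2\le2\delta$ and $T\ge Ck$. On $\mathrm{Ru}$, suppose also $(k+\nu)\gamma\mu^{2/3}\le1$. Then a one-pass algorithm attains these rates with probability $3/4$ and no logarithmic loss (Theorem 2). It stores $O(pk)$ numbers when $p\sigma^2\le k\delta$.
3. **(Standard algorithms; Sections 5.2 and 5.3)** We give explicit sequences on which the noisy power method and Oja's algorithm track polynomially worse than the optimum, when the signal is strong enough (Theorems 3 and 4).

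For sufficiently small $\sigma>0$, long horizons and $128\le\mu\le1/(k\gamma)$, the results are as follows. The last two rows bound the larger of the errors at two checkpoints.

| | $\mathrm{Tu}$ | $\mathrm{Ru}$ |
|---|---|---|
| Minimax error | $\Theta(k\gamma)$ | $\Theta(k\gamma\mu^{1/3})$ |
| Noisy power method, any block size | $\Omega(k\gamma)$ | $\Omega(k\gamma\mu^{1/2})$ |
| Oja's algorithm, any learning rates | $\Omega(k\gamma\mu)$ | $\Omega(k\gamma\mu)$ |

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_i$ for the $i$-th singular value. The distance $d$ between two $k$-dimensional subspaces is the norm of the difference of their projectors. It equals the largest distance from a unit vector of one subspace to the other. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related work

**Subspace tracking.** The closest work is [1]. The terms in $\nu$ are theirs, as is the device of separating hypotheses by a short final ramp. Narayanamurthy et al. [2] and Sasfi et al. [3] prove upper bounds when the motion of the subspace itself is bounded. Our lower bounds on $\mathrm{Ru}$ also apply when only the per-step distance between subspaces is bounded. Luo et al. [4] bound the dynamic regret of Oja's algorithm. A linear regret example for that algorithm appears in [5], using adversarial rank-one rewards rather than slowly drifting Gaussian data.

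**Non-stationary learning.** Lower bounds for tracking, such as those of [1, 6], typically hide the motion under observation noise. Error floors that grow with dimension and need no label noise are known for drifting classifiers [7]. There each label is one bit, whereas here each noiseless sample gives exact linear equations. We are not aware of an earlier lower bound with the factor $\mu^{1/3}$.

**Adaptive filtering and distributed PCA.** That eigenvalue spread slows LMS filters is classical [8]. Our proof for Oja's algorithm uses an energy inequality of the kind in [9]. Our algorithm draws on the averaging of local projectors and the accompanying symmetry argument in [10]. Harmonic means of sample covariances were studied in [11]. Both [10] and [11] concern estimation without drift.

## 3 Mathematical framework

The law of the data depends on $A_t$ only through $A_tA_t^\top$, so we identify factors that have the same product.

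**Definition 1.** Consider sequences with $s_k(A_tA_t^\top)\ge\delta$ and $s_1(A_tA_t^\top)\le\mu\delta$ for all $t$.

- $\mathrm{Tu}(\delta,\Gamma,\mu)$ consists of those with $\|A_tA_t^\top-A_{t-1}A_{t-1}^\top\|\le\Gamma$.
- $\mathrm{Ru}(\delta,\Gamma,\mu)$ consists of those with $A_t=(I+E_t)A_{t-1}$ for some $\|E_t\|\le\Gamma/\delta$.

In $\mathrm{Tu}$, a direction of variance $\mu\delta$ can leave the subspace only at speed about $\gamma/\mu$. The set $\mathrm{Ru}$ removes this restriction and contains every rigid rotation at speed $\gamma$. Lemma 2 in Appendix A gives

$$\mathrm{Tu}(\delta,\Gamma/2,\mu)\subseteq\mathrm{Ru}(\delta,\Gamma,\mu)\subseteq\mathrm{Tu}(\delta,2\mu\Gamma,\mu).$$

**Definition 2.** For a possibly randomized estimator $\phi$ and an uncertainty set $\mathcal U$, let

$$\mathcal R^\phi(\mathcal U)=\inf\Big\{r:\ \sup_{\mathcal A\in\mathcal U}\mathbb P_{\mathcal A}\big[d(\operatorname{ran}A_T,\phi)>r\big]\le\tfrac14\Big\},\qquad \mathcal R^*(\mathcal U)=\inf_\phi\mathcal R^\phi(\mathcal U).$$

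The infimum places no restriction on memory or computation. A lower bound on $\mathcal R^\phi$ gives one on the expected error used in [1], at the cost of a factor of four.

To treat both sets together, let $\kappa=1$ for $\mathrm{Tu}$ and $\kappa=\mu$ for $\mathrm{Ru}$, and set

$$N=\nu+k^3\gamma^2\kappa,\qquad r_*=\min\Big\{1,\ \sqrt{N/T}+(\gamma N)^{1/3}\Big\}. \tag{2}$$

## 4 Minimax lower bound

**Theorem 1 (Lower bound).** *Let $k\ge4$, $p\ge2k$, $\mu\ge2$ and $0<\Gamma<\delta$. For all $\sigma\ge0$ and $T\ge1$, and for $\mathcal U\in\{\mathrm{Tu},\mathrm{Ru}\}$,*

$$\mathcal R^*(\mathcal U)\ge c\,r_*\ge c\min\{1,\ k\gamma\kappa^{1/3}\}.$$

In particular, once $\mu\ge(k\gamma)^{-3}$, the error on $\mathrm{Ru}$ is bounded below by a constant even for noiseless data.

The intuition is that a tilt of the subspace toward one new coordinate has $k$ parameters, and each sample supplies only one equation. The strong directions can therefore wander for order $k$ steps, through an angle of order $k\gamma$, before the data locate them. This disturbs the new coordinate with variance of order $k^2\gamma^2\kappa\delta$. Estimating the tilts of order $k$ weak directions against that disturbance produces the term $k^3\gamma^2\kappa$.

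The disturbance is neither Gaussian nor independent over time, and the sequences that we compare can have mutually singular laws. The proof in Appendix B therefore compares mixtures. It shows that a change in one weak direction is cancelled exactly, in every sample, by a small translation of the prior on the strong directions.

## 5 Convergence analysis

### 5.1 Harmonic power method

Pooling a long stretch of samples lets a moving strong direction contaminate the weak ones. We instead apply a bounded function to the covariance of each short block, and average afterwards.

**Algorithm 1** (block length $b$, window $n=2^Lb$).

1. Cut the last $n$ observations into blocks of length $b$, with sample covariances $S_j$.
2. Group the blocks chronologically into epochs $0,\dots,L$. Epoch $0$ has $J_0=1$ block, and epoch $i\ge1$ has $J_i=2^{i-1}$ blocks. Define
$$M_i=\frac{\delta}{\delta+\sigma^2}I-\frac1{J_i}\sum_{j\in\text{epoch }i}\delta(\delta I+S_j)^{-1}.$$
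3. Initialize $\hat U$ with the top $k$ eigenvectors of $M_0$.
4. For $i=1,\dots,L$, replace $\hat U$ by an orthonormal basis of $\operatorname{ran}(M_i\hat U)$. Output $\hat U$.

Step 3 is PCA on a single block. In step 4, the Woodbury identity lets us accumulate $M_i\hat U$ one block at a time.

Fix $b=\lceil C_0(k+\nu)\rceil$, where the absolute constant $C_0\ge10$ is chosen in Appendix D. Let $P$ project onto $\operatorname{ran}(A_T)$.

**Lemma 1 (Error of one epoch).** *Assume $\sigma^2\le2\delta$, $n\le T$, $n\gamma\le1/16$ and $b\gamma\sqrt\kappa\le1$. On either uncertainty set,*

$$\mathbb E\|P^\perp M_iP\|\le C\left(\sqrt{\frac{\nu+b^3\gamma^2\kappa}{J_ib}}+n\gamma+b^2\gamma^2\kappa\right).$$

Drift perturbs one block by order $b\gamma\sqrt\kappa$. The lemma, proved in Appendix C, shows that this perturbation averages out to first order.

**Theorem 2 (Matching upper bound).** *In the setting of Theorem 1, assume $\sigma^2\le2\delta$ and $T\ge Ck$. If $\mathcal U=\mathrm{Ru}$, assume also $(k+\nu)\gamma\mu^{2/3}\le1$. Let $n$ be the largest number $2^Lb$, $L\ge0$, not exceeding $\max\{b,\min\{T,(N/\gamma^2)^{1/3}\}\}$. If $T<b$, output any subspace.*

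*Then Algorithm 1 makes one pass, stores $O(p(k+\nu))$ numbers, and has $\mathcal R^\phi(\mathcal U)\le Cr_*$. Hence*

$$\mathcal R^*(\mathcal U)=\Theta\Big(\min\big\{1,\ \sqrt{\nu/T}+(\gamma\nu)^{1/3}+k\gamma\kappa^{1/3}\big\}\Big).$$

The proof is in Appendix D. On $\mathrm{Tu}$, neither the algorithm nor its guarantee involves $\mu$, so no upper bound on the spikes is needed. The condition $\sigma^2\le2\delta$ includes the range $\delta\ge12\sigma^2/17$ treated in [1].

To track continually, restart the algorithm every $n$ steps and keep the latest output. This adds at most $2n\gamma$ to the error, which does not change the rate.

### 5.2 Noisy power method

The noisy power method multiplies its basis by the sample covariance of each new block of $B$ observations and then orthonormalizes. It needs $B\ge k$ to keep rank $k$. In this subsection and the next, $d_t$ denotes the distance between the iterate at time $t$ and $\operatorname{ran}(A_t)$.

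**Theorem 3 (Noisy power method).** *In the setting of Theorem 1, assume $0<p\sigma^2\le k\delta$. For every $B\ge k$ and every multiple $T$ of $B$, there is a sequence in $\mathrm{Ru}$ such that, from any initialization independent of the data,*

$$\max\{d_{T-B},d_T\}\ge c\min\{1,\ k\gamma\sqrt\mu\}$$

*with probability at least $3/4$.*

One strong direction suffices for this (Appendix E). Thus the optimality result of [1] does not extend to relative drift uniformly in $\mu$. Under the conditions of the table in Section 1, the loss is at least of order $\mu^{1/6}$.

### 5.3 Oja's algorithm

Oja's algorithm multiplies its basis by $I+\zeta_tx_tx_t^\top$ at each step. It already fails on the original uncertainty set.

**Theorem 4 (Oja's algorithm).** *In the setting of Theorem 1, assume $\mu\ge128$ and $p\sigma^2\le10^{-4}(k-3)\mu\gamma^2\delta$. Let*

$$A_t=\sqrt\delta\,\big[\sqrt\mu\,e_1,\dots,\sqrt\mu\,e_{k-1},\ v_t\big],\qquad v_t=\cos(\gamma t)e_k+\sin(\gamma t)e_{k+1},$$

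*and let $n=\lfloor\min\{1/\gamma,(k-3)\mu/128\}\rfloor$. This sequence lies in $\mathrm{Tu}\cap\mathrm{Ru}$. For every $t\le T-n$, with probability at least $3/4$,*

$$\max\{d_t,d_{t+n}\}\ge n\gamma/6\ge c\min\{1,k\gamma\mu\}$$

*holds simultaneously for all initializations and all learning rates $\zeta_1,\zeta_2,\ldots\ge0$.*

The learning rates may therefore be chosen after seeing the whole stream. For any $\sigma$ and any $\Gamma>0$, strengthening the $k-1$ stationary directions forces a constant tracking error, although the rate in Theorem 2 does not change. The proof is in Appendix F.

## 6 Conclusion

Under the assumptions of Theorem 2, the rate of [1] becomes tight once the noise generated by drift is added to $\nu$. Conditioning then has no statistical cost under covariance drift, and multiplies the new term by $\mu^{1/3}$ under relative drift.

We have not determined the rate on $\mathrm{Ru}$ in general when $(k+\nu)\gamma\mu^{2/3}>1$, or the rate for $k\le3$. Theorem 4 does not address the extra factor $p^{1/3}$ in the bound of [1] for Oja's algorithm at bounded $\mu$.

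## References

[1] D. Bienstock, M. Jeong, A. Shukla, S.-Y. Yun. Robust streaming PCA. NeurIPS 2022. Rates are quoted from the revised version, arXiv:1902.03223.

[2] P. Narayanamurthy, N. Vaswani, A. Ramamoorthy. Federated over-air subspace tracking from incomplete and corrupted data. arXiv:2002.12873.

[3] A. Sasfi, A. Padoan, I. Markovsky, F. Dörfler. GREAT: Grassmannian recursive algorithm for tracking and online system identification. arXiv:2412.09052.

[4] X. Luo et al. Ori: Drift-aware streaming $k$-PCA for very low-rank LLM training. arXiv:2610.22794.

[5] Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446.

[6] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[7] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. Machine Learning, 1994.

[8] B. Widrow, J. McCool, M. Larimore, C. Johnson. Stationary and nonstationary learning characteristics of the LMS adaptive filter. Proc. IEEE, 1976.

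[9] B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.

[10] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. Ann. Statist., 2019.

[11] A. Lodhia, K. Levin, E. Levina. Matrix means and a novel high-dimensional shrinkage phenomenon. Bernoulli, 2022.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[13] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[14] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[15] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

---

## A Preparation for the Proofs

By rescaling, we take $\delta=1$ in all appendices.

### A.1 Gaussian facts

**(G1)** Let $X$ be a matrix with $q$ columns and centered, jointly Gaussian entries. Suppose that for each unit $v$, the covariance of $Xv$ has trace at most $a^2$ and norm at most $s^2$. Then $(\mathbb E\|X\|^8)^{1/8}\le C(a+s\sqrt q)$.

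Indeed, Gaussian concentration gives $\mathbb P(|Xv|>a+su)\le e^{-u^2/2}$. Also $\|X\|$ is at most twice the maximum of $|Xv|$ over a $1/2$-net of size at most $5^q$.

**(G2)** Let $f$ be a smooth Lipschitz map into a finite-dimensional normed space, and let $\xi,\xi'$ be independent standard Gaussian vectors. Then $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|\le\frac\pi2\mathbb E\|Df(\xi)[\xi']\|$ [12, Theorem 2.2].

**(G3)** The sample covariance $S$ of $b$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbb E\|S-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/b}+\operatorname{tr}\Sigma/b\big)$ [13].

**(G4)** Let $G$ be a standard Gaussian $q\times b$ matrix. If $b\ge q+2$, the inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=I/(b-q-1)$. If $q\ge2$, $b\ge q+4$ and $u\ge1$, then by [14, Proposition 10.4],

$$\mathbb P\big(\|G^+\|\ge eu\sqrt b/(b-q+1)\big)\le u^{-(b-q)}.$$

### A.2 Increments of the factors

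**Lemma 2.** *On either uncertainty set, the factors can be chosen so that*

$$A_t=(I+E_t)A_{t-1},\qquad\|E_t\|\le2\gamma,\qquad\|A_t-A_{t-1}\|\le2\gamma\sqrt\kappa. \tag{3}$$

*Moreover, covariance increments on $\mathrm{Ru}$ have norm at most $2\mu\gamma$.*

*Proof.* On $\mathrm{Ru}$ we have $\|A_t\|\le\sqrt\mu$ and $\|A_t-A_{t-1}\|\le\gamma\sqrt\mu$, which give both claims.

On $\mathrm{Tu}$, suppose $A=A_{t-1}$ has been chosen. By polar decomposition, choose $A'=A_t$ so that $A^\top A'$ is symmetric positive semidefinite. Put $D=A'-A$, and write $(A+A')/2=VS$ with $V^\top V=I$ and $S\succeq0$. Then $S^2\succeq I/2$, and

$$\Delta:=A'A'^\top-AA^\top=DSV^\top+VSD^\top .$$

First, $(I-VV^\top)\Delta V=(I-VV^\top)DS$, so $\|(I-VV^\top)D\|\le\sqrt2\gamma$.

Next, let $K=V^\top D$. The matrix $SK=\frac12(A'^\top A'-A^\top A)$ is symmetric, so $V^\top\Delta VS=KS^2+S^2K$. Solving this Lyapunov equation,

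$$\|K\|=\Big\|\int_0^\infty e^{-uS^2}V^\top\Delta V\,Se^{-uS^2}du\Big\|\le\gamma\int_0^\infty\frac{e^{-u/2}}{\sqrt{2eu}}\,du=\gamma\sqrt{\pi/e}.$$

Thus $\|D\|\le\gamma\sqrt{2+\pi/e}\le2\gamma$. Take $E_t=DA^+$. ∎

### A.3 Graph sequences

Given a diagonal matrix $\Lambda$ with entries in $[1,m]$ and vectors $\beta_t\in\mathbb R^k$ with $|\beta_t|\le1$, define

$$A_t=\begin{pmatrix}I_k\\ \beta_t^\top\\ 0\end{pmatrix}\Lambda^{1/2}. \tag{4}$$

The eigenvalues of $A_t^\top A_t$ lie in $[1,2m]$. We use three properties.

- If $2m\le\mu$ and $|\beta_t-\beta_{t-1}|\le\gamma$, the sequence is in $\mathrm{Ru}$. Take $E_t=e_{k+1}(\beta_t-\beta_{t-1},0)^\top$.
- If $m=1$ and $|\beta_t-\beta_{t-1}|\le\gamma/3$, the sequence is in $\mathrm{Tu}$. Its covariance increments have norm at most $2\sqrt2\gamma/3$.
- The subspaces with slopes $\beta,\beta'$ are at distance at least $|\beta-\beta'|/2$. This follows from
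$$\sin\angle\big((\beta,1),(\beta',1)\big)\ge\frac{|\beta-\beta'|}{\sqrt{(1+|\beta|^2)(1+|\beta'|^2)}}. \tag{5}$$

## B Proof of Theorem 1

### B.1 Reduction to neighboring hypotheses

We may assume $k\gamma\le1$. Otherwise, lowering $\gamma$ to $1/k$ shrinks the uncertainty set and leaves $r_*=1$.

For a small constant $c_0\le1/2$, put

$$s=c_0r_*,\qquad\rho_t=\Big(1-\frac{(T-t)\gamma}{6s}\Big)_+ .$$

We have $s\le2c_0\max\{\sqrt{N/T},(\gamma N)^{1/3}\}$ and $\gamma^2\le N$. Considering the two cases of the maximum gives

$$s^2\sum_{t=1}^T\rho_t^2\le s^2\min\{T,1+6s/\gamma\}\le52c_0^2N. \tag{6}$$

We use Assouad's reduction [15]. For some $q\ge1$ and each $\theta\in\{\pm s/\sqrt q\}^q$, we will construct a prior on a compact subset of $\mathcal U$. Let $\mathbb P_\theta$ be the resulting law of the data. The priors will have two properties.

- **(a)** Terminal subspaces with labels $\theta,\theta'$ are at distance at least $|\theta-\theta'|/2$.
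- **(b)** If $\theta,\theta'$ differ in one coordinate, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/10$.

These imply the theorem. Draw $\theta$ uniformly, and let $\hat\theta$ label a terminal subspace nearest to the estimate $\phi$. By (b), each coordinate of $\hat\theta$ is wrong with probability at least $0.45$. Hence at least $q/4$ coordinates are wrong with probability at least $(0.45-0.25)/0.75=4/15$.

On that event $|\hat\theta-\theta|\ge s$, so (a) and the triangle inequality give $d(\operatorname{ran}A_T,\phi)\ge s/4$. Some fixed sequence in $\mathcal U$ therefore has this error with probability at least $4/15>1/4$.

### B.2 Construction when drift dominates

Suppose $k^3\gamma^2\kappa\ge N/2$. Let $m=1$ for $\mathrm{Tu}$ and $m=\mu/2$ for $\mathrm{Ru}$. Set

$$k_1=\max\{3,\lceil k/2\rceil\},\quad q=k-k_1\ge k/4,\quad\ell=\lfloor k_1/3\rfloor\ge k/10,\quad\tau=\frac{\gamma\ell}{12\sqrt{k_1}}.$$

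For $0\le j\le\lceil T/\ell\rceil$, let $\varphi_j(t)=(1-|t/\ell-j|)_+$. These functions sum to one on $[0,T]$. Each is positive at no more than $2\ell-1$ integers, and at most two are positive at any time.

Draw vectors $\xi_j\in[-1,1]^{k_1}$ with all coordinates independent, each with density $\cos^2(\pi u/2)$. This is the prior familiar from the van Trees inequality [15]. Use (4) with

$$\Lambda=\operatorname{diag}(mI_{k_1},I_q),\qquad\beta_t=\big(a_t(\xi),\ \rho_t\theta\big),\qquad a_t(\xi)=\tau\sum_j\varphi_j(t)\xi_j .$$

Each of the two parts of $\beta_t$ moves by at most $\gamma/6$ per step. Also $|\beta_t|\le k\gamma/36+s\le1$. By Appendix A.3, every realization belongs to $\mathcal U$, and (a) holds.

### B.3 Cancelling a change of hypothesis

Adding independent noise cannot increase total variation, so it suffices to prove (b) for noiseless observations.

Write $g_t=(f_t,h_t)\in\mathbb R^{k_1}\times\mathbb R^q$. A noiseless observation is equivalent to $(f_t,h_t,y_t)$, where

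$$y_t(\theta,\xi)=\sqrt m\,\langle a_t(\xi),f_t\rangle+\rho_t\langle\theta,h_t\rangle .$$

Fix neighbors $\theta,\theta'$ and condition on all $(f_t,h_t)$. These variables are independent of $\xi$, and their law does not depend on $\theta$.

For each $j$, let $\Delta_j\in\mathbb R^{k_1}$ be the minimum-norm solution of

$$\sqrt m\,\tau\langle\Delta_j,f_t\rangle=\rho_t\langle\theta-\theta',h_t\rangle\qquad\text{for all }1\le t\le T\text{ with }\varphi_j(t)>0. \tag{7}$$

There are at most $2\ell-1<k_1$ equations, so a solution exists almost surely. Since the $\varphi_j$ sum to one,

$$y_t(\theta,\xi)=y_t(\theta',\xi+\Delta)\qquad\text{for every }t.$$

This is an identity between affine functions, valid whether or not $\xi+\Delta$ lies in the cube. The two conditional laws of $y$ are thus images of the laws of $\xi+\Delta$ and $\xi$ under the same map.

Let $\Psi$ be the square root of the density of $\xi$, extended by zero. It is Lipschitz, and $\int\nabla\Psi\nabla\Psi^\top=(\pi^2/4)I$. Hence the conditional total variation is at most

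$$\|\Psi(\cdot-\Delta)-\Psi\|_{L^2}\le\|\langle\Delta,\nabla\Psi\rangle\|_{L^2}=\frac\pi2|\Delta|.$$

The right side of (7) is independent of the $f_t$ and has second moment $4s^2\rho_t^2/q$. Using (G4) and $k_1-2\ell\ge k_1/3$,

$$\mathbb E|\Delta|^2\le\frac{2}{k_1-2\ell}\cdot\frac{4s^2\sum_t\rho_t^2}{q\,m\tau^2}\le C\,\frac{s^2\sum_t\rho_t^2}{k^3\gamma^2\kappa}\le Cc_0^2 .$$

The last step uses (6). Averaging over $(f_t,h_t)$ gives $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le Cc_0$. This proves (b) for small $c_0$.

### B.4 Construction when noise dominates

Suppose instead that $\nu\ge N/2$. This is the case treated in [1], and we include a short proof for completeness.

Take $q=p-k$, place $\theta$ in the last $q$ coordinates, and set

$$A_t=[e_1,\dots,e_{k-1},v_t],\qquad v_t=e_k+\rho_t\theta .$$

The signal eigenvalues lie in $[1,2]$ and the factor increments are at most $\gamma/6$. So the sequence lies in both sets, and (5) gives (a).

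For neighboring labels we have $|v_t|=|v_t'|$, and the Kullback–Leibler divergence at time $t$ is

$$\frac{|v_t|^4-\langle v_t,v_t'\rangle^2}{2\sigma^2(\sigma^2+|v_t|^2)}\le\frac{|v_t-v_t'|^2}{\sigma^2(\sigma^2+1)}\le\frac{8s^2\rho_t^2}{\nu}.$$

By (6), the sum over $t$ is at most $Cc_0^2$. Pinsker's inequality gives (b). ∎

## C Proof of Lemma 1

### C.1 Decomposing a block

Put $w=b\gamma\sqrt\kappa$ and $\eta=w+\sqrt{\nu/b}\le2$. Since $\nu\le6p$, we have $10k\le b\le Cp$. Also $p\sigma^2\le\nu$.

For $Y\in\mathbb R^{p\times b}$, let $R(Y)=(I+YY^\top)^{-1}$. Then $\|R\|\le1$, $\|RY\|\le1/2$ and $\|Y^\top RY\|\le1$. Writing $Q=HY^\top+YH^\top$, the derivatives are

$$DR[H]=-RQR,\qquad D^2R[H,H]=2RQRQR-2RHH^\top R.$$

Consequently, for every $Y$,

$$\|DR[H]\|\le\|H\|,\qquad\|D^2R[H,H]\|\le6\|H\|^2. \tag{8}$$

Choose factors satisfying (3), and fix one block. Let $\bar A$ be the average of its factors, and let $G,Z$ have columns $g_t,z_t$. Its data matrix divided by $\sqrt b$ is

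$$Y=Y^\circ+H,\qquad Y^\circ=\frac{\bar AG+\sigma Z}{\sqrt b},\qquad H=\frac1{\sqrt b}\big[(A_t-\bar A)g_t\big]_t .$$

Put $W=H+\sigma Z/\sqrt b$. Since $\|A_t-\bar A\|\le2w$, fact (G1) gives

$$(\mathbb E\|H\|^8)^{1/8}\le Cw,\qquad(\mathbb E\|W\|^8)^{1/8}\le C\eta. \tag{9}$$

Within the window, (3) gives $A_t=F_tA_T$ with $\|F_t-I\|\le(1-2\gamma)^{-n}-1\le4n\gamma$. The average of the $F_t$ obeys the same bound. If $\bar P$ projects onto $\operatorname{ran}\bar A$, it follows that

$$\|P-\bar P\|\le4n\gamma,\qquad s_k(\bar A)\ge1-4n\gamma\ge3/4. \tag{10}$$

### C.2 Bounding the mean

The function $R$ is invariant under column permutations, and the pairs $(g_t,z_t)$ are i.i.d. Therefore the linear map

$$K\mapsto\mathbb E\,DR(Y^\circ)[Kg_te_t^\top]$$

is the same for every position $t$ in the block. Since $\sum_t(A_t-\bar A)=0$, we get $\mathbb E\,DR(Y^\circ)[H]=0$. Taylor's theorem with (8) and (9) then gives

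$$\|\mathbb ER(Y)-\mathbb ER(Y^\circ)\|\le Cw^2 .$$

The reflection $2\bar P-I$ preserves the law of $Y^\circ$, so $\bar P^\perp\,\mathbb ER(Y^\circ)\,\bar P=0$. Using (10) and averaging over blocks,

$$\|\mathbb EP^\perp M_iP\|\le C(n\gamma+w^2). \tag{11}$$

### C.3 Bounding the fluctuation

Let $\Sigma_t=A_tA_t^\top+\sigma^2I$. For one block, write $R=R(Y)$ and define

$$\alpha=\max_t\|R\Sigma_t^{1/2}\|,\qquad\epsilon=\|P^\perp RY\|+\max_t\|P^\perp RA_t\|.$$

We bound these without using $\|A_t\|$. Let $\Omega=\sqrt b\|G^+\|$, so that $\mathbb E\Omega^8\le C$ by (G4). We have the identities

$$\bar A=(Y-W)\sqrt b\,G^+,\qquad RY=Y(I+Y^\top Y)^{-1},\qquad\bar P^\perp Y=\bar P^\perp W .$$

Together with (10), they give

$$\begin{aligned}
\alpha&\le(\tfrac12+\|W\|)\Omega+2w+\sigma,\\
\|P^\perp RY\|&\le\|W\|+2n\gamma,\\
\|P^\perp RA_t\|&\le(2\|W\|+2n\gamma)\Omega+2w .
\end{aligned}$$

By (9) and Cauchy–Schwarz,

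$$(\mathbb E\alpha^4)^{1/4}\le C,\qquad(\mathbb E\epsilon^4)^{1/4}\le C(\eta+n\gamma). \tag{12}$$

Now index the blocks of the epoch by $j$, and let $U\in\mathbb R^{p\times k}$ be an orthonormal basis of $\operatorname{ran}A_T$. Apply (G2) to $\sum_jP^\perp R_jU$, viewed as a function of all $(g_t,z_t)$. Its derivative in an independent Gaussian direction is $-(X_1+X_2)$, where

$$X_1=\sum_jP^\perp R_jY_j'\,Y_j^\top R_jU,\qquad X_2=\sum_jP^\perp R_jY_j\,Y_j'^\top R_jU .$$

The $Y_j'$ are independent copies of the $Y_j$, so their columns are independent with laws $\mathcal N(0,\Sigma_t/b)$. Condition on the $Y_j$ and fix a unit vector $v\in\mathbb R^k$.

- Since $|Y_j^\top R_jUv|\le1$, the covariance of $X_1v$ has trace at most $\sum_j(k\epsilon_j^2+p\sigma^2)/b$. Its norm is at most $\sum_j(\epsilon_j^2+\sigma^2)/b$.
- The vector $Y_j'^\top R_jUv$ has $b$ independent coordinates, each of variance at most $\alpha_j^2/b$. So the covariance of $X_2v$ has trace at most $\sum_j\alpha_j^2\epsilon_j^2$. Its norm is at most $\sum_j\alpha_j^2\epsilon_j^2/b$.

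Both matrices have $k\le\min\{b,p\}$ columns. By (G1), Jensen's inequality and (12),

$$\mathbb E\|X_1+X_2\|\le C\Big(\sum_j\mathbb E\big[\epsilon_j^2+\alpha_j^2\epsilon_j^2+\nu/b\big]\Big)^{1/2}\le C\sqrt{J_i}\,(\eta+n\gamma).$$

Divide by $J_i$ and add (11). Since $\eta^2\le2(\nu+b^3\gamma^2\kappa)/b$, the lemma follows. ∎

## D Proof of Theorem 2

### D.1 Regime and parameters

The memory used is $O(pb+b^2)=O(p(k+\nu))$.

Since $d\le1$, we may assume $r_*\le c_1$, where the small constant $c_1$ is chosen after $C_0$. Then $T\ge\nu/c_1^2$. Together with $T\ge Ck$, this gives $b\le n\le T$.

Let $b_0=k+\nu$. We have $b_0\gamma\kappa^{2/3}\le1$. On $\mathrm{Ru}$ this is assumed, and on $\mathrm{Tu}$ it follows from $b_0\gamma\le c_1+c_1^3$.

If $\nu\le k$, then $b_0^3\gamma^2\kappa\le8k^3\gamma^2\kappa$. If $\nu>k$, then $b_0^3\gamma^2\kappa=b_0(b_0\gamma\sqrt\kappa)^2\le2\nu$. In both cases,

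$$b_0^3\gamma^2\kappa\le8N,\qquad b_0^2\gamma^2\kappa\le b_0\gamma\kappa^{1/3}\le2(\gamma N)^{1/3}.$$

In particular $b\le C(N/\gamma^2)^{1/3}$. The choice of $n$ now gives

$$\sqrt{\frac{\nu+b^3\gamma^2\kappa}{n}}+n\gamma+b^2\gamma^2\kappa\le Cr_*. \tag{13}$$

For small $c_1$, Lemma 1 applies and $n\gamma\le1/3200$.

### D.2 A spectral gap in every epoch

For a block, let $\bar\Sigma=\bar A\bar A^\top+\sigma^2I$ and $\chi=\|R(Y)-(I+\bar\Sigma)^{-1}\|\le1$. Set

$$\Delta=(I+\bar\Sigma)^{-1/2}(Y^\circ Y^{\circ\top}-\bar\Sigma)(I+\bar\Sigma)^{-1/2}.$$

Then $\chi\le\|H\|+2\|\Delta\|$. For $\|\Delta\|\le1/2$ this follows from (8) and a Neumann series, and otherwise it is trivial.

The matrix $\Delta$ is the sampling error for a covariance of norm at most one and trace at most $k+\nu$. By (G3), $\mathbb E\|\Delta\|\le C'/\sqrt{C_0}$, where $C'$ does not depend on $C_0$. Using (9) and (13), choose $C_0$ and then $c_1$ so that $\mathbb E\chi\le2\cdot10^{-8}$.

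The blocks are independent, $\operatorname{Var}\chi\le\mathbb E\chi$, and $\sum_i1/J_i\le3$. By Chebyshev's inequality, with probability at least $7/8$ the average of $\chi$ is at most $1/400$ in every epoch. Call this event $\mathfrak E$.

The matrix $K=(1+\sigma^2)^{-1}I-(I+\bar\Sigma)^{-1}$ satisfies $\bar P/21\preceq K\preceq\bar P$, because $s_k(\bar A)^2\ge1/2$ and $\sigma^2\le2$. By (10),

$$\|K-PKP\|\le8n\gamma\le\frac1{400},\qquad U^\top KU\succeq\frac{1-16n^2\gamma^2}{21}I .$$

Write $M=M_i$ in blocks relative to $\operatorname{ran}P\oplus\operatorname{ran}P^\perp$. On $\mathfrak E$, every epoch then satisfies

$$M_{11}\succeq I/25,\qquad\|M_{21}\|\le1/200,\qquad\|M_{22}\|\le1/200. \tag{14}$$

### D.3 Proving the theorem

Work on $\mathfrak E$, and let $m_i=\|P^\perp M_iP\|$.

By (14), the top $k$ eigenvalues of $M_0$ are at least $1/25$. Let $\binom{V_1}{V_2}$ be the corresponding orthonormal eigenvectors. The lower block of the eigenvalue equation gives $\|V_2\|\le25(m_0+\|V_2\|/200)$. Hence $\|V_2\|\le200m_0/7\le1/7$. The initial iterate therefore spans the columns of $\binom I{F_0}$ with $\|F_0\|\le29m_0\le1$.

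A power step sends $F$ to $(M_{21}+M_{22}F)(M_{11}+M_{12}F)^{-1}$. By (14) and induction,

$$\|F_i\|\le29m_i+\|F_{i-1}\|/7\le1 .$$

The final error is thus at most $29\sum_{i=0}^L7^{i-L}m_i$ on $\mathfrak E$.

Since $J_ib\ge2^{i-L-1}n$, Lemma 1 and (13) bound the unconditional expectation of this sum by $Cr_*$. By Markov's inequality, the sum exceeds $8Cr_*$ with probability at most $1/8$. The total failure probability is at most $1/4$. ∎

## E Proof of Theorem 3

Let $c_2$ be a small constant. By lowering $\gamma$ if necessary, we may assume $k\gamma\sqrt\mu\le c_2^4$. Note that $\sigma^2\le1/2$.

Let $X\in\mathbb R^{p\times B}$ be the last block, and let $\hat U$ be the iterate before it. Then $\hat U$ is independent of $X$, and the output is $\operatorname{ran}(XX^\top\hat U)$.

### E.1 Short blocks

Suppose $B\le1/\gamma$. Use (4) with $\Lambda=\operatorname{diag}(m,1,\dots,1)$ and $m=\mu/2$. Let $\beta_t=0$ before the last block, and let $\beta_t=i\gamma e_1$ at its $i$-th step.

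Let $f,y\in\mathbb R^B$ be rows $1$ and $k+1$ of $X$. Let $X_0$ be $X$ with these two rows set to zero. Then $X_0$ has i.i.d. Gaussian columns and is independent of $(f,y)$. Moreover,

$$\mathbb E\|X_0\|\le2\sqrt B+\sigma(\sqrt p+\sqrt B)\le4\sqrt B .$$

Condition on $\hat U$, and choose a $(k-2)$-dimensional subspace $\mathcal F$ of $\operatorname{ran}\hat U\cap\{e_1,e_{k+1}\}^\perp$. Since $\sigma>0$, the space $\mathcal L=X^\top\mathcal F=X_0^\top\mathcal F$ is a uniformly random $(k-2)$-dimensional subspace of $\mathbb R^B$, independent of $(f,y)$. The output contains $X\mathcal L$.

Let $\Pi$ project onto $f^\perp$. Given $f$, the vector $y$ is Gaussian with mean $\bar y_i=\frac m{m+\sigma^2}\,i\gamma f_i$. For suitable constants, each of the following events has probability at least $0.95$.

1. $|\Pi\bar y|^2\ge cm\gamma^2B^3$. Indeed, $|\Pi\bar y|^2\ge\frac49\gamma^2\min_u\sum_i(i-u)^2f_i^2$. Every real $u$ is at distance at least $B/6$ from all $i\le B/3$ or from all $i\ge2B/3$. Apply the chi-square lower tail on both ranges.
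2. $|\Pi y|\ge c|\Pi\bar y|$. Given $f$, the component of $y$ along $\Pi\bar y$ is Gaussian with mean $a=|\Pi\bar y|$. Whatever its variance, it falls in $[-ca,ca]$ with probability $O(c)$.
3. Some unit $v\in\mathcal L\cap f^\perp$ has $\langle y,v\rangle^2\ge c(k/B)|\Pi y|^2$. Given $(f,y)$, this intersection is a uniform $(k-3)$-dimensional subspace of $f^\perp$. It captures a fraction of $|\Pi y|^2$ distributed as $\sum_{i\le k-3}u_i^2/\sum_{i\le B-1}u_i^2$, with $u$ standard Gaussian.
4. $\|X_0\|\le C\sqrt B$, by Markov's inequality.

Suppose all four occur. The vector $Xv=X_0v+\langle y,v\rangle e_{k+1}$ belongs to the output and has first coordinate zero. The vector $e_{k+1}-B\gamma e_1$ is orthogonal to $\operatorname{ran}A_T$ and has norm at most $\sqrt2$. Therefore

$$d_T\ge\frac{|\langle y,v\rangle|}{\sqrt2\,(\|X_0\|+|\langle y,v\rangle|)}\ge c\min\{1,\gamma\sqrt{mkB}\}.$$

Since $B\ge k$, this proves the claim.

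### E.2 Long blocks

Suppose $B>1/\gamma$, and put $n=\lfloor c_2/\gamma\rfloor$. Then $k\le n\le c_2B$ and $k/B\le c_2^4$. Use (4) with $\Lambda=I$ and $\beta_t=\gamma(n-T+t)_+e_1$.

Let $P_0$ project onto the first $k$ coordinates, and put $\Sigma_0=P_0+\sigma^2I$. Write $X=X^\circ+e_{k+1}y^\top$, where $X^\circ$ has i.i.d. $\mathcal N(0,\Sigma_0)$ columns.

The vector $y$ is supported on the last $n$ positions, and $\mathbb E|y|^2\le c_2^2n$. The matrix formed by the last $n$ columns of $X^\circ$ has expected squared norm at most $Cn$. By (G3) and Cauchy–Schwarz,

$$\mathbb E\|XX^\top/B-\Sigma_0\|\le C\big(\sqrt{k/B}+c_2n/B\big)\le Cc_2^2 .$$

So this norm is at most $4Cc_2^2$ with probability at least $3/4$.

On that event, suppose $d_{T-B}\le c_2^2$. Every unit $u\in\operatorname{ran}\hat U$ then satisfies $|XX^\top u|/B\ge1/2$ and $|P_0^\perp XX^\top u|/B\le C'c_2^2$. The output is thus within $2C'c_2^2$ of $\operatorname{ran}P_0$. The true terminal subspace is at distance at least $c_2/3$ from $\operatorname{ran}P_0$. For small $c_2$, this forces $d_T\ge c_2^2$. ∎

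## F Proof of Theorem 4

The covariance increments have norm $\sin\gamma$, and $E_t=(v_t-v_{t-1})v_{t-1}^\top$ has norm at most $\gamma$. So the sequence lies in both sets. Relabel the first checkpoint as time $0$.

### F.1 Following a normal vector

By counting dimensions, there is a unit vector $q_0\in\operatorname{span}(e_1,\dots,e_{k+1})$ orthogonal to the iterate at time $0$. Let $\Pi(x)$ project onto the line through $x$, and put

$$\theta_t=\frac{\zeta_t|x_t|^2}{1+\zeta_t|x_t|^2}\in[0,1].$$

Starting from $\tilde q_0=q_0$, define

$$\tilde q_t=(I+\zeta_tx_tx_t^\top)^{-1}\tilde q_{t-1}=(I-\theta_t\Pi(x_t))\tilde q_{t-1}.$$

This vector is orthogonal to the iterate at time $t$ and has norm at most one. Hence $d_n\ge|\langle v_n,\tilde q_n\rangle|$.

Write $x_t^\circ=A_tg_t=(\sqrt\mu f_t,\ h_tv_t)$, with $f_t\in\mathbb R^{k-1}$ and $h_t\in\mathbb R$. Define $q_t=(I-\theta_t\Pi(x_t^\circ))q_{t-1}$, using the same $\theta_t$. Set

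$$H=\sum_{t=1}^n\frac{h_t^2}{|x_t^\circ|^2},\qquad Z=\sum_{t=1}^n\frac{\sigma|z_t|}{|x_t^\circ|}.$$

Both recursions are contractions, and $\|\Pi(x_t)-\Pi(x_t^\circ)\|\le\sigma|z_t|/|x_t^\circ|$. Therefore $|\tilde q_n-q_n|\le Z$.

Since $\mathbb E|f_t|^{-2}=1/(k-3)$, the assumptions give $\mathbb EH\le1/128$ and $\mathbb EZ\le n\gamma/100$. By Markov's inequality, with probability at least $3/4$,

$$H\le1/16,\qquad Z\le0.08\,n\gamma .$$

This event involves neither the initialization nor the learning rates. The rest of the proof is deterministic.

### F.2 An energy inequality

Split $q_t=(s_t,u_t)$, with $s_t\in\mathbb R^{k-1}$ and $u_t\in\operatorname{span}(e_k,e_{k+1})$. Put

$$\tau_t=\frac{\theta_t}{|x_t^\circ|^2},\qquad r_t=\langle x_t^\circ,q_{t-1}\rangle,\qquad\epsilon_t=\langle v_t,u_{t-1}\rangle .$$

Then $s_t=s_{t-1}-\tau_tr_t\sqrt\mu f_t$ and $u_t=u_{t-1}-\tau_tr_th_tv_t$. Since $\tau_t\mu|f_t|^2\le1$,

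$$|s_t|^2-|s_{t-1}|^2\le-2\tau_tr_t(r_t-h_t\epsilon_t)+\tau_tr_t^2\le\tau_t\big(-\tfrac12r_t^2+2h_t^2\epsilon_t^2\big).$$

Let $\bar\epsilon=\max_{t\le n}|\epsilon_t|$ and $D=\max_{t\le n}|u_t-u_0|$. Summing the last inequality gives $\sum_t\tau_tr_t^2\le2|s_0|^2+4\bar\epsilon^2H$. By Cauchy–Schwarz,

$$D\le\sum_t\tau_t|r_th_t|\le\sqrt{2H}\,|s_0|+2H\bar\epsilon .$$

Since $q_0$ is orthogonal to the iterate, $|s_0|^2+\langle v_0,u_0\rangle^2\le d_0^2$. Hence $\bar\epsilon\le d_0+n\gamma+D$. Using $H\le1/16$, we obtain

$$D\le0.56\,d_0+n\gamma/7 .$$

The component of $u_0$ orthogonal to $v_0$ has length at least $1-d_0$. Since $n\gamma\le1$,

$$|\langle v_n,u_0\rangle|\ge\sin(n\gamma)(1-d_0)-d_0\ge0.84\,n\gamma-2d_0 .$$

Combining these bounds,

$$d_n\ge|\langle v_n,u_0\rangle|-D-Z\ge0.6\,n\gamma-2.6\,d_0 .$$

It follows that $\max\{d_0,d_n\}\ge n\gamma/6$. ∎
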